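\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bO}{\mathcal{O}}

\title{Sharp Convergence Rates of Alternating Minimization\\ with Nesterov's Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating minimization (AM) is often run with Nesterov's extrapolation weights, which tend to one. Its convergence theory, however, requires weights bounded away from one or a safeguard, and Pock and Sabach left open whether this restriction can be removed. We show that it cannot, and we find the guarantees that remain for block multi-convex objectives. The analysis rests on a quartic $j$-step sufficient decrease condition in which $j$ may grow without bound. For a Kurdyka-\L ojasiewicz (KL) exponent $\theta\in[\frac12,1)$, it gives the rate $\bO(k^{-1/(4\theta-1)})$, which is attained with three blocks. Extrapolation can therefore turn a linear rate guarantee into the rate $1/k$, with iterates that circle forever. With two blocks, a quadratic $2$-step condition holds. The iterates then converge if $\theta<\frac34$, while for each $\theta>\frac34$ they can diverge from an open set of initial points.
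\end{abstract}

\noindent Alternating minimization; Nesterov's extrapolation; $j$-step sufficient decrease; Convergence rate

\section{Introduction}
\label{sec:1}
Many training problems are non-convex but convex in each of several blocks of variables. Matrix and tensor factorization \cite{XuYin13}, dictionary learning \cite{PS16}, and lifted formulations of deep neural networks \cite{Askari18,Wang22,ZhangBrand17} are of this kind. They are commonly solved by alternating minimization (AM)-type methods, which take a proximal gradient step in one block after another \cite{BST14}. To gain speed, each block is first extrapolated in the manner of Nesterov \cite{Nesterov83}, as in Xu and Yin \cite{XuYin13,XuYin17}, Pock and Sabach \cite{PS16}, Hien et al.\ \cite{HGP20,HPG23}, and Wang et al.\ \cite{Wang22}.

Consider the training model
\begin{equation}\label{eq:model}
\min_{X=(X_1,\dots,X_m)} f(X)=h(X)+\sum_{i=1}^m r_i(X_i)
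\end{equation}
on a product of Euclidean spaces. Here $h$ has a locally Lipschitz gradient and is convex in each block, and each $r_i$ is proper, lower semicontinuous and convex. Starting from $X^0\in{\rm dom}(f)$ and $V^0=0$, sweep $k$ computes, for $i=1,\dots,m$,
\begin{equation}\label{eq:alg}
\begin{gathered}
Y_i^k=X_i^k+\beta_k\sqrt{\eta_i^k}\,V_i^k,\qquad
X_i^{k+1}=\prox_{\eta_i^kr_i}\big(Y_i^k-\eta_i^k\nabla h_i^k(Y_i^k)\big),\\
V_i^{k+1}=(X_i^{k+1}-X_i^k)\big/\sqrt{\eta_i^k},
\end{gathered}
\end{equation}
where $h_i^k=h(X_1^{k+1},\dots,X_{i-1}^{k+1},\,\cdot\,,X_{i+1}^k,\dots,X_m^k)$. For constant stepsizes, $Y^k=X^k+\beta_k(X^k-X^{k-1})$, and this is the method iPALM of \cite{PS16}. The square roots are the correction of \cite{XuYin13} for varying stepsizes. By \emph{Nesterov's weights} we mean $\beta_k=k/(k+\alpha)$ with $\alpha>1$. The usual choice is $\alpha=3$.

The behavior of \eqref{eq:alg} is well understood when $\sup_k\beta_k<1$ \cite{BST14,HGP20,HPG23,PS16,XuYin13,XuYin17}. If $f$ has Kurdyka-\L ojasiewicz (KL) exponent $\theta$, bounded iterates converge to a critical point. The standard KL argument gives a linear rate for the objective values when $\theta\le\frac12$, and the rate $\bO(k^{-1/(2\theta-1)})$ otherwise. Larger weights have been handled by testing each step and discarding harmful extrapolations \cite{LiLin15,Wang22}. For one block and convex $f$, the iterates converge under Nesterov's weights with $\alpha\ge3$ \cite{BFN25,CD15,JangRyu25}. For non-convex $f$, L\'aszl\'o \cite{Laszlo21} treats one block with weights tending to a limit below one, and Haraux and Jendoubi \cite{HJ13} treat a differential equation whose damping vanishes slowly enough. Pock and Sabach \cite{PS16} found that Nesterov's weights, with no safeguard, work remarkably well in \eqref{eq:alg}, and left the extension of the theory to these weights open. This is the problem studied here.

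The difficulty is that $f(X^k)$ oscillates, and the energy $E_k=f(X^k)+\frac12\|V^k\|^2$ may hardly decrease in a single sweep. We take from Xu, Bao and Xing \cite{XBX22} the idea of measuring the decrease over $j$ steps against a power of the subgradient. Together with the KL property, this gives rates for the objective values even if the iterates do not converge. Their $j$ is fixed. We let it depend on $k$, and prove that \eqref{eq:alg} satisfies the following condition for all weights in $[0,1]$.
\begin{itemize}
\item[]\textbf{B1.} There exists $c_1>0$ such that for each $k$ there is $j\in\mathbb N_+$ with
\[
c_1\,j\,\big(\dist(0,\partial f(X^{k+1}))+\|V^{k+1}\|\big)^4\le E_k-E_{k+j}.
\]
\end{itemize}

Our main contribution is the exact worst-case rate of \eqref{eq:alg} under Nesterov's weights, together with a negative answer to the question above. Theorem \ref{thm:1} shows that all accumulation points are critical, and that the rate is $\bO(k^{-1/(4\theta-1)})$ for $\theta\in[\frac12,1)$. This is slower than the rate without extrapolation. Theorem \ref{thm:3} shows that it is attained with three blocks for every such $\theta$, by iterates that accumulate on a whole circle. For $\theta=\frac12$, the example is a least squares problem with two residuals and six real variables.

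Two blocks behave differently. A quadratic condition with $j=2$ holds, and Theorem \ref{thm:2} gives faster rates, as well as convergence of the iterates for $\theta<\frac34$. For each $\theta>\frac34$, Theorem \ref{thm:4} gives an open set of initial points from which the iterates circle along a set of global minimizers, at exactly the unaccelerated rate.

Sect.~\ref{sec:2} fixes the terminology, and Sect.~\ref{sec:3} describes three training models to which the results apply. The upper and lower bounds are proved in Sect.~\ref{sec:4}, and Sect.~\ref{sec:5} concludes.

\section{Notations and Definitions}
\label{sec:2}
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $t_+=\max\{t,0\}$, and $\prox_\varphi(Y)=\arg\min_Z\{\varphi(Z)+\frac12\|Z-Y\|^2\}$. The letters $c,C$ stand for positive constants that do not depend on the iteration and may change between lines. The relation $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle z,u\rangle=\re(\bar zu)$. The gradients of $\im(\bar zu)$ with respect to $z$ and $u$ are then $-\ii u$ and $\ii z$.

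\begin{defn}[Critical point]
For the model \eqref{eq:model}, the limiting subdifferential $\partial f(X)$ is the product of the sets $\partial_if(X)=\nabla_ih(X)+\partial r_i(X_i)$, where $\partial r_i$ is the convex subdifferential. A point $X$ is critical if $0\in\partial f(X)$.
\end{defn}

\begin{defn}[KL exponent \cite{AB09,BDL07}]
The function $f$ has KL exponent $\theta\in[0,1)$ at $\widehat X$ if there are $C,\tau>0$ such that
\[
(f(X)-f(\widehat X))^\theta\le C\dist(0,\partial f(X))
\]
whenever $\|X-\widehat X\|<\tau$ and $0<f(X)-f(\widehat X)<\tau$. Every larger exponent is then valid too.
\end{defn}

A semialgebraic function that is continuous on its closed domain has a KL exponent at each critical point \cite{BDL07}. KL exponents are unchanged by smooth changes of coordinates.

\begin{defn}[Regular run]
A run of \eqref{eq:alg} with $\beta_k\in[0,1]$ is regular if $\{X^k\}$ is bounded, the stepsizes lie in a compact subset of $(0,\infty)$, and there is $\ell\in(0,1)$ such that for all $i$ and $k$,
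\begin{equation}\label{eq:step}
h_i^k(X_i^{k+1})\le h_i^k(Y_i^k)+\langle\nabla h_i^k(Y_i^k),X_i^{k+1}-Y_i^k\rangle+\frac{\ell}{2\eta_i^k}\|X_i^{k+1}-Y_i^k\|^2.
\end{equation}
The run has exponent $\theta$ if $f$ has KL exponent $\theta$ at each of its accumulation points.
\end{defn}

Inequality \eqref{eq:step} holds if $\eta_i^kL_i^k\le\ell$, where $L_i^k$ is a Lipschitz constant of $\nabla h_i^k$ on the segment $[Y_i^k,X_i^{k+1}]$. So the stepsizes need not shrink as $\beta_k\to1$.

\section{Typical AM-type training models}
\label{sec:3}
We list three instances of \eqref{eq:model}. In each, $T$ is the target data and $\mu>0$.

\begin{exam}[Lifted ReLU networks \cite{Askari18,ZhangBrand17}]\label{ex:1}
The ReLU is the projection onto the nonnegative orthant. This leads to the objective
\[
\frac12\|W_NZ_{N-1}-T\|^2+\frac\gamma2\sum_{i=1}^{N-1}\|Z_i-W_iZ_{i-1}\|^2+\mu\sum_{i=1}^N\|W_i\|_1,\qquad Z_1,\dots,Z_{N-1}\ge0,
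\]
with input $Z_0$ and $\gamma>0$. Updating layer by layer gives $m=2N-1$. The objective is also convex in all weights together and in all activations together, so one may take $m=2$.
\end{exam}

\begin{exam}[Dictionary learning \cite{PS16,XuYin13}]
The objective is $\frac12\|DA-T\|^2+\mu\|A\|_1$, with the columns of $D$ in the unit ball, and $m=2$. Adding $D,A\ge0$ gives sparse nonnegative matrix factorization.
\end{exam}

\begin{exam}[Multi-affine regression]\label{ex:3}
The objective is $\frac12\|\Phi(X)-T\|^2+\mu\sum_i\|X_i\|_1$, where $\Phi$ is affine in each block. Tensor decomposition \cite{XuYin13}, deep linear networks and factorization machines have this form, typically with $m\ge3$.
\end{exam}

In these examples each $h_i^k$ is quadratic, and $\eta_i^k=\ell/\max\{1,L_i^k\}$ satisfies \eqref{eq:step}. Lemma \ref{lem:1} below gives $f(X^k)\le E_k\le f(X^0)$. Since $f$ is coercive and semialgebraic, every such run is regular and, by compactness of its set of accumulation points, has some exponent $\theta<1$.

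\section{Theoretical analysis}
\label{sec:4}
We begin with the guarantee that holds for any number of blocks and any weights in $[0,1]$.

\begin{thm}\label{thm:1}
For every regular run, the following statements hold.
\begin{itemize}
\item[(i)] $V^k\to0$, the values $f(X^k)$ converge to some $f^*$, and each accumulation point of $\{X^k\}$ is a critical point with value $f^*$.
\item[(ii)] If the run has exponent $\theta\in[\frac12,1)$, then $f(X^k)-f^*\le Ck^{-\frac1{4\theta-1}}$ for each $k\ge1$.
\end{itemize}
\end{thm}

The proof uses two lemmas. The first is the usual proximal gradient estimate \cite{XuYin13} with its slack retained. The second is a Landau-type inequality: a bounded sequence cannot move without turning. A qualitative argument of this type appears in \cite{CEG09}. The passage from decrease to rates follows \cite{AB09,XBX22}. Put
\[
U^k=V^{k+1}-\beta_kV^k,\qquad \Delta_k=E_k-E_{k+1},\qquad \varphi_i^k=h_i^k+r_i.
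\]

\begin{lem}\label{lem:1}
If \eqref{eq:step} holds in sweep $k$, there are $d_i^k\ge0$ such that
\begin{gather}
\Delta_k=\frac{1-\beta_k^2}2\|V^k\|^2+\frac{1-\ell}2\|U^k\|^2+\sum_{i=1}^md_i^k,\label{eq:energy}\\
\varphi_i^k(Z)\ge\varphi_i^k(X_i^k)-(\eta_i^k)^{-1/2}\langle U_i^k,Z-X_i^k\rangle-d_i^k\quad\text{for all }Z.\label{eq:approx}
\end{gather}
Along a regular run we also have
\begin{equation}\label{eq:sub}
\dist(0,\partial_if(X^{k+1}))\le C\Big(\|U_i^k\|+\sum_{l>i}\|V_l^{k+1}\|\Big).
\end{equation}
\end{lem}

\begin{proof}
Drop the indices $i,k$, and mark updated quantities by $+$. We have $X^+-Y=\sqrt\eta\,U$, and $G=-U/\sqrt\eta-\nabla h(Y)$ belongs to $\partial r(X^+)$. Convexity and \eqref{eq:step} give
\begin{align*}
\varphi(Z)&\ge h(Y)+\langle\nabla h(Y),Z-Y\rangle+r(X^+)+\langle G,Z-X^+\rangle\\
&\ge\varphi(X^+)-\tfrac\ell2\|U\|^2-\eta^{-1/2}\langle U,Z-X^+\rangle.
\end{align*}
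Let $d\ge0$ be the slack at $Z=X$, that is,
\begin{equation}\label{eq:slack}
d=\varphi(X)-\varphi(X^+)+\tfrac\ell2\|U\|^2-\langle U,V^+\rangle.
\end{equation}
The previous inequality then becomes \eqref{eq:approx}. Inserting $2\langle U,V^+\rangle=\|V^+\|^2+\|U\|^2-\beta^2\|V\|^2$ in \eqref{eq:slack} and summing over the blocks gives \eqref{eq:energy}. Finally, $G+\nabla_ih(X^{k+1})\in\partial_if(X^{k+1})$, and $\nabla h$ is Lipschitz on bounded sets. This gives \eqref{eq:sub}.
\end{proof}

\begin{lem}\label{lem:2}
Every regular run satisfies B1.
\end{lem}

\begin{proof}
Since $V^{t+1}-V^t=U^t-(1-\beta_t)V^t$ and $(1-\beta_t)^2\le1-\beta_t^2$, \eqref{eq:energy} implies
\begin{equation}\label{eq:turn}
\|V^{t+1}-V^t\|^2\le C\Delta_t.
\end{equation}
Let $v=V_i^{k'}$ have the largest norm among all blocks $i$ and $k'\in\{k,k+1\}$, and put $\sigma=\|v\|$. By \eqref{eq:sub}, it suffices to find $j$ with $E_k-E_{k+j}\ge cj\sigma^4$. If $\sigma=0$, take $j=1$.

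Otherwise, let $D>0$ bound the diameter of $\{X^t\}$, let $\underline\eta$ be a positive lower bound for the stepsizes, and put $j=\lceil4D/(\sigma\sqrt{\underline\eta})\rceil$. Since $\sigma\le D/\sqrt{\underline\eta}$, we have $j\sigma\le C$. If $\|V_i^{k+l}-v\|\le\sigma/2$ for all $l=1,\dots,j$, then
\[
\langle X_i^{k+j}-X_i^k,v/\sigma\rangle\ge j\sqrt{\underline\eta}\,\sigma/2\ge2D,
\]
which is impossible. Hence $\sum_{t=k}^{k+j-1}\|V^{t+1}-V^t\|\ge\sigma/2$. By \eqref{eq:turn} and the Cauchy--Schwarz inequality,
\[
C(E_k-E_{k+j})\ge\frac{\sigma^2}{4j}=\frac{j\sigma^4}{4(j\sigma)^2}\ge cj\sigma^4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
(i) The function $f$ is bounded below on bounded sets, so $E_k$ decreases to a finite limit $f^*$. By B1,
\[
g_k:=\dist(0,\partial f(X^k))+\|V^k\|\to0,
\]
and hence $f(X^k)\to f^*$. Choose $G_i^k\in\partial r_i(X_i^k)$ with $G_i^k+\nabla_ih(X^k)\to0$. Let $X^k\to\widehat X$ along a subsequence. The inequality $r_i(\widehat X_i)\ge r_i(X_i^k)+\langle G_i^k,\widehat X_i-X_i^k\rangle$ and lower semicontinuity give $r_i(X_i^k)\to r_i(\widehat X_i)$ along it. Thus $f(\widehat X)=f^*$. Since the graph of $\partial r_i$ is closed, $\widehat X$ is critical.

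(ii) The set $\Omega$ of accumulation points is compact, and $f=f^*$ on it. A finite cover gives
\begin{equation}\label{eq:KL}
(f(X)-f^*)_+^\theta\le C\dist(0,\partial f(X))
\end{equation}
whenever $X$ is close to $\Omega$ and $f(X)$ is close to $f^*$. Put $e_k=E_k-f^*\ge f(X^k)-f^*$. We may assume $e_k>0$ for all $k$, since otherwise there is nothing to prove.

As $1/\theta\le2$, there is $k_0$ such that $e_k\le1$ and $e_{k+1}\le Cg_{k+1}^{1/\theta}$ for $k\ge k_0$. For each such $k$ there is $j=j(k)$ with
\begin{equation}\label{eq:key}
e_k-e_{k+j}\ge c\,j\,e_k^{4\theta}.
\end{equation}
Indeed, this follows from B1 if $e_{k+1}\ge e_k/2$, and it holds with $j=1$ otherwise.

The sequence $H_k=e_k^{1-4\theta}$ is nondecreasing. From \eqref{eq:key} we get $H_k\ge cj$ and, by convexity of $t\mapsto t^{1-4\theta}$, also $H_{k+j}-H_k\ge cj$. Define $k_{l+1}=k_l+j(k_l)$. For $k_l\le k<k_{l+1}$,
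\[
H_k\ge H_{k_l}\ge c\max\{k_l-k_0,\ k_{l+1}-k_l\}\ge\tfrac c2(k-k_0).\qedhere
\]
\end{proof}

For two blocks, a stronger condition is available. It is the quadratic condition of \cite{XBX22} with $j=2$, imposed on the energy and at a nearby point.
\begin{itemize}
\item[]\textbf{B2.} There exists $c_2>0$ such that for each $k\ge1$ there is a point $\widetilde X^k$ with
\[
c_2\big(\dist(0,\partial f(\widetilde X^k))^2+\|\widetilde X^k-X^k\|^2+|f(\widetilde X^k)-f(X^k)|\big)\le E_{k-1}-E_{k+1}.
\]
\end{itemize}

\begin{thm}\label{thm:2}
Consider a regular run with Nesterov's weights and exponent $\theta$, and suppose that $m=2$ or $\theta<\frac12$. Then the following statements hold.
\begin{itemize}
\item[(i)] For each $q\in(0,2\alpha)$ with $q(2\theta-1)\le1$, we have $f(X^k)-f^*\le Ck^{-q}$ for $k\ge1$.
\item[(ii)] If $\theta<\frac34$, then $\sum_k\|X^{k+1}-X^k\|<\infty$, and $X^k$ converges to a critical point.
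\end{itemize}
\end{thm}

The special role of two blocks is known for exact block minimization \cite{GS00}. In the next lemma, an approximate subgradient is traded for an exact one at a nearby point, as in \cite{BR65}.

\begin{lem}\label{lem:3}
Every regular run with $m=2$ satisfies B2.
\end{lem}

\begin{proof}
Let $\varphi=\varphi_1^k$, $Z=\prox_\varphi(X_1^k)$ and $\widetilde X^k=(Z,X_2^k)$. Then $X_1^k-Z\in\partial\varphi(Z)=\partial_1f(\widetilde X^k)$. With \eqref{eq:approx}, this gives
\[
\|X_1^k-Z\|^2\le f(X^k)-f(\widetilde X^k)\le d_1^k+C\|U_1^k\|\,\|X_1^k-Z\|.
\]
By \eqref{eq:energy}, all three expressions are at most $C\Delta_k$. For the second block, the sum in \eqref{eq:sub} is empty. Hence
\[
\dist(0,\partial_2f(\widetilde X^k))\le C\|U_2^{k-1}\|+C\|X_1^k-Z\|\le C\sqrt{\Delta_{k-1}+\Delta_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
(i) We may assume $\theta>0$, so that \eqref{eq:KL} holds. Keep $e_k=E_k-f^*$, put $\vartheta=\max\{\theta,\frac12\}$, and fix $\epsilon>0$ with $2\alpha(1-\epsilon)>q$. Let $B_k=k^qe_k$, and let $k$ be large.

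If $f(X^k)-f^*\le\epsilon e_k$, then $\frac12\|V^k\|^2\ge(1-\epsilon)e_k$. Since $k(1-\beta_k^2)\to2\alpha$, \eqref{eq:energy} gives $e_{k+1}\le(1-q/k)e_k$. Thus $B_{k+1}\le B_k$.

If $f(X^k)-f^*>\epsilon e_k$, we claim that
\begin{equation}\label{eq:two}
e_k^{2\vartheta}\le C_0(e_{k-1}-e_{k+1})
\end{equation}
for a constant $C_0$. For $m=2$ and $\theta\ge\frac12$, apply \eqref{eq:KL} at $\widetilde X^k$ and use B2. For $\theta<\frac12$, note that $\|V^k\|^2\le2e_k$ in the present case. So \eqref{eq:KL} and \eqref{eq:sub} give
\[
\epsilon e_k\le C(\|V^k\|+\|U^{k-1}\|)^{1/\theta}=o(e_k+\Delta_{k-1}),
\]
and \eqref{eq:two} follows again. Since $q(2\vartheta-1)\le1$, there is $M$ such that $B_k>M$ implies $e_k^{2\vartheta-1}\ge3qC_0/k$ for large $k$. Then \eqref{eq:two} gives $e_{k-1}\ge(1+3q/k)e_{k+1}$, and so $B_{k+1}\le B_{k-1}$.

In all cases, $B_{k+1}\le\max\{2M,B_k,B_{k-1}\}$ for large $k$. Hence $e_k\le Ck^{-q}$.

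(ii) Since $\alpha>1$ and $\theta<\frac34$, we may take $q>2$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
\sum_{l=k}^{2k-1}\|V^l\|\le Ck\sqrt{e_k}\le Ck^{1-q/2}.
\]
These bounds are summable over $k=1,2,4,\dots$, and the limit is critical by Theorem \ref{thm:1}.
\end{proof}

We now show that the rate in Theorem \ref{thm:1} is exact for three blocks, and hence, by adding idle blocks, for all $m\ge3$. For $z_1,z_2,z_3\in\mathbb C$, let
\[
S(z_1,z_2,z_3)=\bar z_1z_2+\bar z_2z_3+\bar z_3z_1.
\]
This map is real-affine in each block and invariant under cyclic shifts. Moreover,
\begin{equation}\label{eq:area}
\im S=\im\big(\overline{(z_2-z_1)}\,(z_3-z_1)\big).
\end{equation}

\begin{thm}\label{thm:3}
Let $\alpha>1$, $\theta\in[\frac12,1)$ and $p=1/(1-\theta)$. For sufficiently small $\lambda>0$, let $r_i=0$ and
\[
f(z_1,z_2,z_3)=5(1+\im S)^2+\frac{5\lambda}p|\re S-3|^p.
\]
There is an initial point from which \eqref{eq:alg}, with Nesterov's weights and $\eta_i^k=1$, is a regular run with exponent $\theta$ such that
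\begin{itemize}
\item[(i)] $f(X^k)-f^*\asymp k^{-\frac1{4\theta-1}}$;
\item[(ii)] the set of accumulation points is the circle $\Omega=\{(z,z,z):|z|=1\}$.
\end{itemize}
\end{thm}

The cyclic bilinear coupling is inspired by Powell's example for exact coordinate minimization \cite{Powell73}. Here the second term of $f$ pulls the three points toward the unit circle, and the cyclic order of the updates converts this pull into a rotation. The rotation dissipates little energy, because $f$ is almost affine along each block move. We find the initial point by a topological shooting argument of a standard type \cite{ZG04}.

Write $X^k=(x_{3k},x_{3k+1},x_{3k+2})$ and $y_n=x_n-x_{n-1}$. Fix $x_n=\frac{11}{10}$ for all integers $n\le1$, and leave $x_2$ free. Negative indices do not affect the run, since $\beta_0=0$. By cyclic invariance, \eqref{eq:alg} becomes, for $n\ge2$,
\begin{equation}\label{eq:rec}
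\begin{aligned}
y_{n+1}&=-y_n-y_{n-1}+\beta(y_{n-2}+y_{n-3}+y_{n-4})+u_n,\\
u_n&=-10\ii(1+\im\widehat S_n)y_n-5\widehat\omega_n(x_{n-1}+x_n).
\end{aligned}
\end{equation}
Here $\beta=\beta_{\lfloor(n-2)/3\rfloor}$, and with $\psi(t)={\rm sign}(t)|t|^{p-1}$,
\[
\widehat S_n=S\big(x_{n-2}+\beta(x_{n-2}-x_{n-5}),x_{n-1},x_n\big),\qquad\widehat\omega_n=\lambda\psi(\re\widehat S_n-3).
\]
We aim for a rotation with angular speed $\omega_n$, up to an error $\varepsilon_n$ of size at most $b_n$, where
\begin{gather*}
\delta_n=\re S(x_{n-2},x_{n-1},x_n)-3,\qquad\omega_n=\lambda\psi(\delta_n),\\
\varepsilon_n=y_n-\ii\omega_nx_n,\qquad b_n=M\omega_n\Big(\frac1{n_++1000}+\omega_n\Big).
\end{gather*}
Let $\mathcal D$ be the disk $|x_2-x_1|\le2b_1$. In the next lemma, $C$ is independent of $M$ and $\lambda$. Until the end of the proof of Theorem \ref{thm:3}, the constants in $\bO(\cdot)$ may depend on $M$ but not on $\lambda$.

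\begin{lem}\label{lem:4}
There is $M\ge10^4$ such that the following holds for all small $\lambda$. If $x_2\in\mathcal D$, $n\ge2$, and $|\varepsilon_l|\le b_l$ for $2\le l\le n$, then
\begin{gather}
0<\delta_l\le1,\qquad|\delta_l/\delta_{l-1}-1|\le\sqrt\lambda,\qquad\tfrac12\le|x_l|\le2\qquad(l\le n+1),\label{eq:inv}\\
\big|\varepsilon_{n+1}/b_{n+1}+10\ii\,\varepsilon_n/b_n\big|\le7.\label{eq:expand}
\end{gather}
\end{lem}

\begin{proof}
For $l\le1$ we have $\delta_l=0.63$ and $|\varepsilon_l|=1.1\,\omega_l\le b_l$. Since $y_2=\bO(\lambda)$, \eqref{eq:inv} holds for $l\le2$. By induction, assume it for $l\le n$, and omit the index $n$ from $x,\delta,\omega,b$. Then
\[
\omega^2\le b=\bO(\omega),\qquad\omega\le\lambda\delta.
\]
For $n-6\le l,l'\le n$, the ratios $\omega_l/\omega$ and $b_l/b$ lie in $[0.99,1.01]$. Hence $|y_l|+|x_l-x|\le C(\omega+b)$. Since $\ii x_l$ is orthogonal to $x_l$, it follows that $\re(\bar y_lx_{l'})=\bO(b)$. We also have the identities
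\begin{align*}
\delta_l-\delta_{l-1}&=\re\big(\overline{(y_l+y_{l-1}+y_{l-2})}\,(x_{l-1}+x_{l-2})\big),\\
\re\widehat S_n-3-\delta&=\beta\re\big(\overline{(y_{n-2}+y_{n-3}+y_{n-4})}\,(x_{n-1}+x_n)\big),
\end{align*}
and the imaginary parts of $\widehat S_n$ and $S(x_{n-2},x_{n-1},x_n)$ are $\bO(\omega^2)$ by \eqref{eq:area}. Thus, for $n-4\le l\le n$,
\begin{equation}\label{eq:S}
\delta_l-\delta=\bO(b),\qquad\widehat S_n-S(x_{n-2},x_{n-1},x_n)=\bO(b).
\end{equation}
As $\psi$ is locally Lipschitz, both $\omega_l-\omega$ and $\widehat\omega_n-\omega$ are $\bO(\lambda b)$. Therefore
\begin{equation}\label{eq:err}
|y_l-\ii\omega x-\varepsilon_l|\le C\omega^2+\bO(\lambda b),\qquad|u_n+10\ii\varepsilon_n|\le C\omega^2+\bO(\lambda b).
\end{equation}
Substitute these estimates in \eqref{eq:rec} and use $1-\beta\le C/(n+1000)$. If $M$ is large and then $\lambda$ is small, we get
\[
|y_{n+1}-\ii\omega x+10\ii\varepsilon_n|\le5.05\,b+6(1-\beta)\omega+C\omega^2+\bO(\lambda b)\le5.5\,b.
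\]
In particular, $y_{n+1}=\ii\omega x+\bO(b)$. The same computations now give $\delta_{n+1}-\delta=\bO(b)=\bO(\lambda\delta)$ and the first estimate of \eqref{eq:err} for $l=n+1$. Hence $|\varepsilon_{n+1}+10\ii\varepsilon_n|\le6b$ and $b_{n+1}/b\in[0.99,1.01]$, which imply \eqref{eq:expand}.

It remains to bound $\delta_{n+1}$ and $|x_{n+1}|$. On the segment of each gradient step so far, the Hessian of $f$ in the active block is $\bO(\lambda)$. So \eqref{eq:step} holds with $\ell=\frac12$. For $3k+2\le n$, both $E_k-5$ and $f(X^k)-5$ have the form
\begin{equation}\label{eq:size}
\frac{5\lambda}p\delta_{3k+2}^p+\bO(\omega_{3k+2}^2)=(1+\bO(\lambda))\frac{5\lambda}p\delta_{3k+2}^p.
\end{equation}
Lemma \ref{lem:1} gives $E_k\le E_0$, so $\delta_{3k+2}\le0.7$. The last such index is within three steps of $n+1$, and thus $\delta_{n+1}\le1$. Finally, $3|x_{n+1}|^2=3+\delta_{n+1}+\bO(\lambda)$.
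\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
\emph{The initial point.} Let $K_n$ be the set of $x_2\in\mathcal D$ with $|\varepsilon_l|\le b_l$ for $2\le l\le n$. We construct continuous maps $G_n:\mathcal D\to\mathbb C$ with the following properties:
\begin{itemize}
\item $K_n=\{|G_n|\le1\}$, and $G_n=\varepsilon_n/b_n$ on $K_n$;
\item on $\partial\mathcal D$, $|G_n|>1$ and $G_n$ winds once around $0$.
\end{itemize}
The map $G_2=\varepsilon_2/b_2$ qualifies, since it is within $\frac12$ of $(x_2-x_1)/b_1$. Given $G_n$, the function $P=\varepsilon_{n+1}/b_{n+1}+10\ii G_n$ is continuous on $K_n$, and $|P|\le7$ by \eqref{eq:expand}. By Tietze's theorem and a radial retraction, it extends continuously to $\mathcal D$ with the same bound. Put $G_{n+1}=P-10\ii G_n$. Wherever $|G_n|\ge1$, we have $|tP-10\ii G_n|\ge3$ for all $t\in[0,1]$. Both properties therefore pass to $G_{n+1}$.

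Each $G_n$ has a zero, so the compact sets $K_n$ are nonempty and nested. Choose $x_2$ in their intersection. All estimates in the proof of Lemma \ref{lem:4} then hold for every $n$, and the run is regular.

\emph{The limit and the exponent.} By \eqref{eq:err}, $x_n-x_{n-3}=3\ii\omega_nx_n+\bO(b_n)$. Since $b_n\le M\omega_n(1/n+\lambda)$, this has modulus at least $\omega_n$ for large $n$. Theorem \ref{thm:1}(i) gives $\omega_n\to0$. So $\delta_n\to0$, $f^*=5$, and all accumulation points lie in $\Omega$.

Near a point of $\Omega$, the functions $v=z_2-z_1$, $w=z_3-z_1$, $\delta=\re S-3$ and $\arg z_1$ are smooth coordinates. By \eqref{eq:area},
\[
f-5=10\im(\bar vw)+5(\im(\bar vw))^2+\frac{5\lambda}p|\delta|^p.
\]
The norm of the gradient is comparable to $|v|+|w|+|\delta|^{p-1}$. Since $2\theta\ge1$ and $p\theta=p-1$, the run has exponent $\theta$.

\emph{The rate.} The upper bound in (i) is Theorem \ref{thm:1}(ii). For the lower bound we estimate \eqref{eq:energy} from above. Here $U=-\nabla h(Y)$, so \eqref{eq:slack} and convexity give
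\[
d\le h(X)-h(Y)-\langle\nabla h(Y),X-Y\rangle+\tfrac\ell2\|U\|^2.
\]
The objective is a $C^2$ function of $S$, and $S$ is affine in the active block. By \eqref{eq:S} and \eqref{eq:err}, all $d_i^k$ and $\|U^k\|^2$ are therefore $\bO(b_n^2)$, where $n=3k+2$. Put $e_k=E_k-5$. Using $\|V^k\|=\bO(\omega_n)$ and \eqref{eq:size}, we obtain
\[
e_k-e_{k+1}=\bO\Big(\frac{\omega_n^2}{k+1}+\omega_n^4\Big)=\bO\Big(\frac{\lambda e_k}{k+1}+e_k^{4\theta}\Big).
\]
Since $0<e_k=\bO(\lambda)$, the right side is at most $e_k/2$. So, for small $\lambda$, the sequence $H_k=e_k^{1-4\theta}$ satisfies
\[
H_{k+1}\le\Big(1+\frac1{2(k+1)}\Big)H_k+\bO(1).
\]
By induction, $H_k/(k+1)$ is bounded. With \eqref{eq:size}, this proves (i).

\emph{The rotation.} We now have $\omega_n\asymp n^{-\theta/(4\theta-1)}$, and $\theta/(4\theta-1)\le\frac12$, so $\sum_n\omega_n=\infty$. Since $b_n=o(\omega_n)$, the argument of $x_n$ increases by $(1+o(1))\omega_n$ in step $n$. It tends to infinity with vanishing increments, while $|x_n|\to1$. This proves (ii).
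\end{proof}

For $\theta=\frac12$, this objective is a multi-affine least squares loss as in Example \ref{ex:3}, without the regularizer. Every regular run with this exponent and $\sup_k\beta_k<1$ converges linearly, whereas the run above has rate $1/k$ and no limit. Its initial point is specially chosen, and its accumulation points are saddles. The next theorem shows that divergence needs neither feature, and that the number $\frac34$ in Theorem \ref{thm:2} cannot be increased.

\begin{thm}\label{thm:4}
Let $\alpha>1$, $\theta\in(\frac34,1)$ and $p=1/(1-\theta)>4$. With the two blocks $(s,u),(t,z)\in\mathbb R\times\mathbb C$ and $r_i=0$, let
\[
f=\frac12|u-sz|^2+\frac12\big(s-t+\im(\bar zu)\big)^2+\frac1p|s|^p.
\]
For every constant stepsize $\eta<1$ close enough to $1$, there is a nonempty open set of initial points from which \eqref{eq:alg}, with Nesterov's weights, is a regular run with exponent $\theta$ such that
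\begin{itemize}
\item[(i)] $f(X^k)\asymp k^{-\frac1{2\theta-1}}$;
\item[(ii)] the accumulation points form a circle of global minimizers.
\end{itemize}
\end{thm}

\begin{proof}
The residuals $R=u-sz$ and $Q=s-t+\im(\bar zu)$ are affine in each block, so $f$ is convex in each block. In the coordinates $(s,z,R,Q)$ it is plain that $f$ has KL exponent $\theta$ at its zeros.

We omit the index $k$, mark the next sweep by $+$, and denote the last increments by $\dot s,\dot u,\dot t,\dot z$. Put
\begin{gather*}
a=1-\beta,\qquad\sigma=s^{p-1},\qquad\zeta=s\dot z,\qquad\xi=(R,Q,\dot s,\dot u,\dot t),\\
\|\xi\|_*=4|R|+4|Q|+|\dot s|+|\dot u|+|\dot t|.
\end{gather*}
The plan is to show that $\xi$ follows a slowly moving equilibrium, which exerts a torque on $z$.

\emph{One sweep.} Suppose that $s>0$ is small, $|z|\le1$, $|\dot z|\le s^{p-2}$ and $\|\xi\|_*\le s^2$. Let $R_i,Q_i$ be the residuals at the point where block $i$ evaluates its gradient. We have exactly
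\begin{equation}\label{eq:z}
\dot z^+=\beta\dot z+\eta(s^+R_2+\ii Q_2u^+).
\end{equation}
Up to errors $\bO(s^2(\sigma+\|\xi\|_*))$, the other updates are
\begin{equation}\label{eq:lin}
\begin{aligned}
R_1&=R+\beta(\dot u-\dot sz),&Q_1&=Q+\beta(\dot s+\im(\bar z\dot u)),\\
\dot u^+&=\beta\dot u-\eta(R_1+\ii Q_1z),&\dot s^+&=\beta\dot s-\eta(Q_1-\re(\bar zR_1)+\sigma),\\
R_2&=R+\dot u^+-\dot s^+z-\beta\zeta,\quad&Q_2&=Q+\dot s^+-\beta\dot t+\im(\bar z(\dot u^+-\beta\zeta)),\\
R^+&=R_2,&Q^+&=(1-\eta)Q_2,\qquad\dot t^+=\beta\dot t+\eta Q_2.
\end{aligned}
\end{equation}
The errors have three sources: replacing $(s+\beta\dot s)^{p-1}$ by $\sigma$; products of $\dot z$ with $\dot s^+$, $\dot u^+$ or $R$; and products of $\dot z^+-\beta\dot z=\bO(s(\sigma+\|\xi\|_*))$ with $s^+$ or $u^+$, both of which are $\bO(s)$.

For fixed $\beta,z,\sigma,\zeta$, \eqref{eq:lin} is an affine map $\xi\mapsto\xi^+$. At $\eta=1$ and $z=0$, its linear part is $\xi\mapsto(0,0,-Q,-R,0)$ for every $\beta$, and has norm $\frac14$. Fix $\eta\in(\frac34,1)$ close to $1$, and then $\rho\in(0,\frac1{100})$ small. The linear part then has norm at most $\frac13$ for all $\beta\in[0,1]$ and $|z|\le3\rho$. Both block Hessians of $f$ have norm $1$ at the origin, so \eqref{eq:step} also holds, with $\ell=(1+\eta)/2$, when $\rho$ and $s$ are small.

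For $\beta=1$, the affine map has the fixed point
\[
\xi^*=(\ii\sigma z-\zeta,\ 0,\ \nu,\ \nu z+\zeta,\ \nu),\qquad\nu=-\sigma-\im(\bar z\zeta).
\]
Indeed, substitution gives $R_1=\ii\sigma z$, $Q_1=-\sigma$ and $Q_2=0$. Since $|\zeta|\le\sigma$, we have $\xi^*=\bO(\sigma)$. Put $D=\|\xi-\xi^*\|_*$. The change of $\xi^*$ in one sweep is
\[
\bO\big(|\sigma^+-\sigma|+|\zeta^+-\zeta|+\sigma|\dot z^+|\big)=\bO\big(a\sigma+s^2(\sigma+D)\big).
\]
Replacing $\beta$ by $1$ changes the image of $\xi^*$ by $\bO(a\sigma)$. Hence, for small $s$,
\begin{equation}\label{eq:contract}
D^+\le0.35\,D+C(a+s^2)\sigma.
\end{equation}

\emph{An invariant region.} Take the open set of initial points with
\[
\rho<|z_0|<2\rho,\qquad0<s_0<s_*,\qquad|R_0|+|Q_0|<s_0^{p-1}.
\]
Fix $M\ge20C$, with $C$ as in \eqref{eq:contract}, so large that $D_0\le M\sigma_0$ on this set. We show by induction that, if $s_*$ is small enough,
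\begin{equation}\label{eq:region}
0<s\le2s_0,\qquad D\le M(a+s^2)\sigma,\qquad|\dot z|\le s^{p-2},\qquad\rho/2\le|z|\le3\rho.
\end{equation}
These bounds hold at $k=0$, where $a=1$, and they imply the assumptions made for one sweep. From now on, constants may depend on $M$ and $\rho$, but not on $s_0$.

Assume \eqref{eq:region} up to the current sweep. Then $\xi^+-\xi^*$ and $Q_2$ are $\bO((a+s^2)\sigma)$. In particular,
\[
s^+-s=\nu+\bO((a+s^2)\sigma),\qquad|\nu+\sigma|\le3\rho\sigma.
\]
So $s^+/s=1+\bO(s^{p-2})$, and $-2\sigma\le s^+-s\le-\sigma/2$ from a fixed index on. The increments of $s_k^{2-p}$ are thus bounded, and from that index on they exceed a positive constant. This gives the first bound of \eqref{eq:region} at the next sweep, and
\begin{equation}\label{eq:s}
s_k^{p-2}\asymp(s_0^{2-p}+k)^{-1}.
\end{equation}
By \eqref{eq:contract}, $D^+\le0.4M(a+s^2)\sigma$. Since $a\le2a^+$, the second bound persists. Next, \eqref{eq:z} becomes
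\begin{equation}\label{eq:torque}
\dot z^+=\beta(1-\eta s^2)\dot z+\ii\eta s^pz+\bO(s^p(a+s^2)).
\end{equation}
Hence $|\dot z^+|\le s^{p-2}(1-s^2/2)\le(s^+)^{p-2}$, where the last step uses $p>4$. This is the third bound.

For the fourth, put $\chi=\dot z/z-\ii s^{p-2}$. Since $z^+/z=1+\bO(s^{p-2})$, \eqref{eq:torque} gives
\[
\chi^+=\beta(1-\eta s^2)\chi+\bO(as^{p-2}+s^{p+2}+s^{2p-4}).
\]
Dividing by $(s^+)^2$, we obtain
\[
\frac{|\chi^+|}{(s^+)^2}\le\frac{|\chi|}{s^2}-\frac{|\chi|}2+C(as^{p-4}+s^p+s^{2p-6}).
\]
By \eqref{eq:s} and $p>4$, the last terms have a summable majorant whose sum tends to $0$ with $s_0$. Also $|\chi_0|/s_0^2=s_0^{p-4}$. Telescoping shows that $\sum_l|\chi_l|$, taken up to the next sweep, is bounded by a quantity that tends to $0$ with $s_0$. The same is true of $\sum_ls_l^{2p-4}$. Since $z_{l-1}/z_l=1-\ii s_l^{p-2}-\chi_l$,
\begin{equation}\label{eq:spiral}
z_k=z_0\exp\Big(\ii\sum_{l=1}^ks_l^{p-2}+\sum_{l=1}^k\bO\big(|\chi_l|+s_l^{2p-4}\big)\Big).
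\end{equation}
So $|z_k/z_0|\in[\frac12,\frac32]$ for small $s_*$, and the induction is complete.

\emph{Conclusion.} By \eqref{eq:region} and \eqref{eq:s}, the run is regular and
\[
f(X^k)=s_k^p/p+\bO(\sigma_k^2)\asymp k^{-p/(p-2)}=k^{-1/(2\theta-1)}.
\]
Moreover, $s_k,u_k,t_k\to0$. In \eqref{eq:spiral}, the second series converges absolutely, while the first diverges and has terms tending to zero. Hence $z_k$ accumulates exactly on a circle of positive radius. Every point with $s=t=0$ and $u=0$ is a zero of $f$, which proves (ii).
\end{proof}

For $p=6$, this objective is a polynomial. One may also continue $|s|^p/p$ by convex quadratics outside a small interval without changing the runs. Then $L=1/\eta$ is a global Lipschitz constant of every $\nabla h_i^k$, so the counterexample covers the usual rule $\eta=1/L$.

\section{Conclusions}
\label{sec:5}
The KL convergence theory of AM-type methods does not extend to Nesterov's weights, even for block multi-convex polynomials. A quartic $j$-step sufficient decrease condition takes its place. It yields criticality of all accumulation points and the rate $\bO(k^{-1/(4\theta-1)})$ for $\theta\ge\frac12$. With three or more blocks this rate is exact, and the iterates are guaranteed to converge precisely when $\theta<\frac12$. With two blocks, a quadratic $2$-step condition gives better rates and moves the threshold to $\frac34$. Thus a model such as Example \ref{ex:1} has a stronger guarantee when it is trained in two blocks.

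Two finer questions are not answered here. One is whether two-block iterates converge at the endpoint $\theta=\frac34$. The other is whether the slow rate of Theorem \ref{thm:3} can occur from an open set of initial points.

\end{document}
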